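\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ed}{\mathrm{Ed}}
\newcommand{\dcov}{\mathrm{dCov}}
\renewcommand{\phi}{\varphi}

\title{Characteristic reference measures on Hilbert spaces:\\ a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
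\maketitle

\begin{abstract}
Dette and Tang compare two distributions on an infinite-dimensional Hilbert space by the $L^2(\nu)$-distance between their characteristic functionals. Their main theorem states that a symmetric probability measure $\nu$ is \emph{characteristic}, meaning that this distance is a metric, if and only if $\nu$ has full support. The theorem cannot be proved as stated: its ``only if'' part is false in every infinite-dimensional separable Hilbert space.

We give a short elementary proof of a corrected theorem. It is sufficient that every point be the weak limit of a sequence in the support, and it is necessary that the support be weakly dense. This strengthens the true half of the original statement, and it gives the whole equivalence in finite dimension and for convex supports, including those of Gaussian and Laplace measures. We also show that no choice of vector space topology restores the equivalence in general. The same conclusions hold for distance covariance.
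\end{abstract}

\section{Introduction}

A test for the equality of two distributions, or for the independence of two random variables, is often built on a distance that vanishes exactly under the null hypothesis. For data in an infinite-dimensional separable Hilbert space $\HH$, \citet{DT} obtain such distances, free of moment conditions, by integrating against a symmetric probability measure $\nu$. They call $\nu$ characteristic if the resulting distance separates all Borel probability measures. Their main result, Theorem~2.4, asserts that
\begin{equation}\label{claim}
\nu\text{ is characteristic}\quad\Longleftrightarrow\quad\supp(\nu)=\HH,
\end{equation}
where the support is taken in the norm topology. Nearly all of their proof concerns the implication ``$\Rightarrow$'', for which they use an infinite product and the Minlos--Sazonov theorem.

That implication is false, so there is no simpler proof of \eqref{claim} at full strength. The reason is brief. If $(e_n)$ is an orthonormal sequence, dominated convergence gives $\phi(w+te_n)\to\phi(w)$ for every characteristic functional $\phi$ and every $t\in\R$. Hence $\phi$ is determined by its values outside any ball, and $\nu$ need not charge that ball.

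\medskip\noindent\textbf{Main contributions.}
Theorem~\ref{thm:main} replaces \eqref{claim} by one sufficient and one necessary condition, both in terms of the weak topology. The first is proved by dominated convergence. The second is proved by writing down two densities on $\R^d$, with no infinite product and no existence theorem for measures on $\HH$. Corollary~\ref{cor:main} derives both the counterexample and the validity of \eqref{claim} for weakly closed supports. There is a gap between the two conditions, and Corollary~\ref{cor:top} shows that it cannot be closed by a better choice of vector space topology. The tests in \citet{DT} use measures of full support, so the counterexample does not affect them. We do not examine their separation rates.

\medskip\noindent\textbf{Related works.}
On $\R^d$, the equivalence \eqref{claim} is Theorem~9 of \citet{SGFSL}; see \citet{FSGS} for locally compact abelian groups. The idea of moving a compactly supported Fourier transform into a hole of the support comes from these works. Our only changes are to project to finite dimension and to perturb the Fej\'er density multiplicatively, which makes positivity automatic.

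The sufficiency of full support is a standard continuity argument, used in infinite dimension by \citet{WD} and \citet{ZGD}. The latter authors also note continuity under weak convergence, but go on to use only norm continuity. We do not shorten that argument; we draw a stronger conclusion from it. The link between separating distributions and detecting dependence is due to \citet{Lyons} and \citet{SS}. Cones of directions that determine a distribution under moment conditions are studied by \citet{CFR}. We know of no earlier statement of the failure of \eqref{claim}, or of the results in Section~\ref{sec:top}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:ed} states the results for energy distances, and Section~\ref{sec:dcov} transfers them to distance covariance. The supplementary material contains all proofs. The corrected theorem and the counterexample need only Sections~\ref{app:facts}--\ref{app:cor}.

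\section{Energy distances in Hilbert space}\label{sec:ed}

Throughout, $\HH\ne\{0\}$ is a real separable Hilbert space of finite or infinite dimension, and $\mathcal P(\HH)$ is the set of its Borel probability measures. For a finite, possibly complex, Borel measure $\mu$ we write
\[
\phi_\mu(w)=\int_\HH e^{\ii\ip wx}\,\mu(\dd x),\qquad w\in\HH.
\]
The letter $\nu$ always denotes a symmetric element of $\mathcal P(\HH)$. Its support $S=\supp(\nu)$ is the smallest norm-closed set of measure one, and it satisfies $S=-S$.

\subsection{A corrected support criterion}

The energy distance between $\PP,\QQ\in\mathcal P(\HH)$ is given by
\[
\ed_\nu^2(\PP,\QQ)=\int_\HH|\phi_\PP(w)-\phi_\QQ(w)|^2\,\nu(\dd w),
\]
and $\nu$ is \emph{characteristic} if $\ed_\nu(\PP,\QQ)=0$ implies $\PP=\QQ$.

\begin{theorem}\label{thm:main}
Let $\nu\in\mathcal P(\HH)$ be symmetric, with support $S$.
\begin{enumerate}[nosep,label={\rm(\roman*)}]
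\item If every point of $\HH$ is the weak limit of a sequence in $S$, then $\nu$ is characteristic. In particular, this is so if $S=\HH$.
\item If $\nu$ is characteristic, then $S$ is dense in the weak topology of $\HH$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main}. For (ii), a weakly open hole in $S$ is visible in finitely many coordinates. If $a$ lies in the hole and $f$ is an even density whose Fourier transform has small support, then $\nu$ cannot distinguish the densities $(1\pm\sin(a\cdot x))f(x)$.

The consequences for \eqref{claim} are as follows; see Section~\ref{app:cor}.

\begin{corollary}\label{cor:main}\leavevmode
\begin{enumerate}[nosep,label={\rm(\roman*)}]
\item The equivalence \eqref{claim} holds whenever $S$ is weakly closed. In particular, it holds if $\dim\HH<\infty$ or if $S$ is convex.
\item If $\dim\HH=\infty$, then for every $r>0$ there is a symmetric characteristic measure with support $\{w:\|w\|\ge r\}$. Thus Theorem~2.4 of \citet{DT} is false.
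\end{enumerate}
\end{corollary}

\begin{remark}
The error can be located in Section~A.3 of \citet{DT}. For an orthonormal basis $(e_k)$ and a constant $c>0$, that proof uses the function
\[
\theta(x)=\prod_{k=1}^\infty\Big[1-\tfrac13\big(1-ck|\ip{x-b}{e_k}|\big)_+-\tfrac13\big(1-ck|\ip{x+b}{e_k}|\big)_+\Big]^{-1/k^2}-1,
\]
which is claimed to vanish outside two balls centred at $\pm b$. However, every factor is at least $1$, and the first is at least $3/2$ on the hyperplane $\ip{x-b}{e_1}=0$. So $\theta\ge1/2$ on an unbounded set. No other function can take the place of $\theta$, since two characteristic functionals that agree outside a ball agree everywhere.
\end{remark}

\subsection{Gaussian and Laplace measures}

Let $C$ be a self-adjoint, nonnegative, trace-class operator. The centred Gaussian and Laplace measures with covariance $C$ have characteristic functionals $\exp(-\frac12\ip{Cw}w)$ and $(1+\frac12\ip{Cw}w)^{-1}$. For these two families, which are the ones used by \citet{DT}, the original equivalence survives.

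\begin{corollary}\label{cor:GL}
For a centred Gaussian or Laplace measure $\nu$ with covariance $C$, the following are equivalent: $\nu$ is characteristic; $\supp(\nu)=\HH$; $C$ is injective.
\end{corollary}

The characteristic property of these measures is known from \citet{WD} and \citet{ZGD}. The proof in Section~\ref{app:GL} also shows that the condition on ratios of ball probabilities in Proposition~2.8 of \citet{DT} is not needed when $C$ is injective.

\subsection{Other topologies}\label{sec:top}

One might hope to save \eqref{claim} by reading ``full support'' in another topology, such as the weak or the Sazonov topology. A single quadratic form rules this out.

\begin{proposition}\label{prop:cone}
Let $\dim\HH=\infty$. There is a self-adjoint trace-class operator $A$ such that the sets
\[
S_\pm=\{w:\pm\ip{Aw}w\ge0\},\qquad S_0=\{w:\ip{Aw}w=0\}
\]
are proper subsets of $\HH$ with the following property. Every symmetric probability measure with support $S_+$ or $S_-$ is characteristic, and none with support $S_0$ is.
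\end{proposition}

\begin{corollary}\label{cor:top}
Let $\dim\HH=\infty$. There is no vector space topology $\tau$ on $\HH$ such that, for all symmetric $\nu\in\mathcal P(\HH)$,
\[
\nu\text{ is characteristic}\quad\Longleftrightarrow\quad\supp(\nu)\text{ is $\tau$-dense}.
\]
Moreover, neither implication in Theorem~\ref{thm:main} can be reversed.
\end{corollary}

These results are proved in Sections~\ref{app:cone} and~\ref{app:top}.

\section{Distance covariance and independence}\label{sec:dcov}

For $\HH$-valued random variables $X$ and $Y$, put
\[
D(w_1,w_2)=\E\,e^{\ii\ip{w_1}X+\ii\ip{w_2}Y}-\E\,e^{\ii\ip{w_1}X}\,\E\,e^{\ii\ip{w_2}Y},
\qquad
\dcov^2_\nu(X,Y)=\int_{\HH^2}|D|^2\,\dd(\nu\otimes\nu).
\]
We say that $\nu$ \emph{detects dependence} if $\dcov_\nu(X,Y)=0$ holds only for independent $X$ and $Y$. Theorem~3.3 of \citet{DT} asserts that this property is also equivalent to full support. The next statement is a special case of Theorem~3 of \citet{SS}; see also Theorem~3.11 and Proposition~3.15 of \citet{Lyons}. Section~\ref{app:dcov} gives a direct proof along the same lines.

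\begin{proposition}\label{prop:dcov}
A symmetric $\nu\in\mathcal P(\HH)$ detects dependence if and only if it is characteristic.
\end{proposition}

All results of Section~\ref{sec:ed} therefore hold with ``detects dependence'' in place of ``is characteristic''. In particular, full support is always sufficient, and in infinite dimension it is not necessary.

\appendix
\section*{Supplementary Material}

\section{Proof of main results}

\subsection{Useful facts}\label{app:facts}

\begin{enumerate}[label={(F\arabic*)}]
\item \emph{If $w_n\to w$ weakly, then $\phi_\PP(w_n)\to\phi_\PP(w)$.} This is dominated convergence. In particular $\phi_\PP$ is norm continuous, so $\ed_\nu(\PP,\QQ)=0$ if and only if $\phi_\PP=\phi_\QQ$ on $S$.

\item \emph{If $\phi_\PP=\phi_\QQ$ on $\HH$, then $\PP=\QQ$.} Let $X\sim\PP$ and $Y\sim\QQ$. Their projections onto the first $d$ vectors of an orthonormal basis have the same law, since a law on $\R^d$ is determined by its characteristic function. These projections converge pointwise to $X$ and $Y$.

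\item \emph{Every nonempty closed set $S=-S$ is the support of a symmetric probability measure.} Take $\sum_{k\ge1}2^{-k-1}(\delta_{s_k}+\delta_{-s_k})$, where $(s_k)$ is dense in $S$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Let $\ed_\nu(\PP,\QQ)=0$. By (F1), $\phi_\PP$ and $\phi_\QQ$ agree on $S$ and at all weak limits of sequences in $S$, hence on $\HH$. By (F2), $\PP=\QQ$.

\medskip\noindent
(ii) Suppose that $S$ is not weakly dense. A basic weakly open set is defined by finitely many linear functionals. Hence there are orthonormal $e_1,\dots,e_d$ such that the image of $S$ under $Tw=(\ip w{e_j})_{j\le d}$ is not dense in $\R^d$. As $S=-S$, we can choose $a\in\R^d\setminus\{0\}$ and $r>0$ with
\[
\|Tw\pm a\|_\infty\ge r\qquad\text{for all }w\in S.
\]
The Fej\'er density on $\R^d$ and its characteristic function are
\[
f(x)=\prod_{j=1}^d\frac{1-\cos(rx_j)}{\pi rx_j^2},\qquad
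g(t)=\prod_{j=1}^d\Big(1-\frac{|t_j|}r\Big)_+ .
\]
Since $f$ is even and $a\ne0$, the functions $(1\pm\sin(a\cdot x))f(x)$ are two different probability densities. Let $\PP_\pm$ be the images of these laws under the isometry $x\mapsto\sum_jx_je_j$. Then $\PP_+\ne\PP_-$, but for every $w\in S$,
\[
\phi_{\PP_+}(w)-\phi_{\PP_-}(w)=2\int_{\R^d}e^{\ii\,Tw\cdot x}\sin(a\cdot x)f(x)\,\dd x=\frac{g(Tw+a)-g(Tw-a)}{\ii}=0.
\]
So $\nu$ is not characteristic.\qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

(i) A weakly closed, weakly dense set equals $\HH$, so \eqref{claim} follows from Theorem~\ref{thm:main}. In finite dimension the weak and norm topologies coincide. In any dimension a closed convex set is an intersection of closed half-spaces, and is therefore weakly closed.

\medskip\noindent
(ii) By (F3) there is a symmetric $\nu$ with support $S=\{w:\|w\|\ge r\}$. Let $(e_n)$ be an orthonormal sequence. For each $w\in\HH$, the points $w+(\|w\|+r)e_n$ lie in $S$ and converge weakly to $w$. By Theorem~\ref{thm:main}(i), $\nu$ is characteristic.\qed

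\subsection{Proof of Corollary~\ref{cor:GL}}\label{app:GL}

We use the classical fact that a Gaussian measure on a separable Hilbert space has full support if its covariance is injective \citep[Proposition~1.25]{DP}. A vector $G\sim N(0,C)$ lies almost surely in $K=(\ker C)^\perp$, on which $C$ is injective. So the law of $G$ has support $K$.

Let $\xi$ be a standard exponential variable independent of $G$. Then
\[
\E\,e^{\ii\ip w{\sqrt\xi\,G}}=\E\,e^{-\xi\ip{Cw}w/2}=\big(1+\tfrac12\ip{Cw}w\big)^{-1}.
\]
Thus the Laplace measure is a mixture of the measures $N(0,tC)$, $t>0$, and it too has support $K$. The set $K$ is convex, and it equals $\HH$ exactly when $C$ is injective. Now apply Corollary~\ref{cor:main}(i).\qed

\subsection{Proof of Proposition~\ref{prop:cone}}\label{app:cone}

Put $m_n=2^{n^4}$ and $d_n=n2^{m_n}$. Write $\HH$ as an orthogonal sum of subspaces $\HH_n$ of dimension $d_n$, $n\ge1$, with orthogonal projections $\Pi_n$. Define
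\[
C_+=\sum_{n\text{ even}}\frac{\Pi_n}{n^2d_n},\qquad
C_-=\sum_{n\text{ odd}}\frac{\Pi_n}{n^2d_n},\qquad
A=C_+-C_-,\qquad q(w)=\ip{Aw}w.
\]
These operators are of trace class because $\sum n^{-2}<\infty$. The form $q$ takes both signs, so $S_+$, $S_-$ and $S_0$ are proper subsets of $\HH$. The distinct laws $N(0,C_+)$ and $N(0,C_-)$ have equal characteristic functionals on $S_0$. This proves the assertion about $S_0$.

Now let $\mu=\PP-\QQ$, and suppose that $\phi_\mu$ vanishes on $S_+$ or on $S_-$. In the first case let $n$ run through the even integers, and in the second through the odd ones. Thus $\phi_\mu=0$ wherever $(-1)^nq\ge0$. Fix $w\in\HH$. By (F1) and (F2) it suffices to show that $\phi_\mu(w)=0$.

\medskip\noindent\textbf{Step 1.} Gaussian averages of $\phi_\mu$ are small.

Let $n\ge4\|w\|$, and let $G_n$ be standard normal in $\HH_n$. Since $\|G_n\|^2$ has mean $d_n$ and variance $2d_n$, Chebyshev's inequality shows that $\|G_n\|\ge\sqrt{d_n}/2$ with probability at least $1-4/d_n$. On that event, for every $j\ge1$ the vector $v=\sqrt j\,n^2G_n$ satisfies
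\[
(-1)^nq(w+v)\ \ge\ \frac{\|\Pi_nw+v\|^2}{n^2d_n}-\|w\|^2\ \ge\ \Big(\frac n2-\|w\|\Big)^2-\|w\|^2\ \ge\ 0,
\]
so that $\phi_\mu(w+v)=0$. Put $u_n(x)=\exp(-n^4\|\Pi_nx\|^2/2)$. Fubini's theorem and the bound $|\phi_\mu|\le2$ give
\begin{equation}\label{small}
\Big|\int_\HH e^{\ii\ip wx}u_n(x)^j\,\mu(\dd x)\Big|=\big|\E\,\phi_\mu(w+\sqrt j\,n^2G_n)\big|\le\frac8{d_n},\qquad j\ge1.
\end{equation}

\medskip\noindent\textbf{Step 2.} These averages recover $\phi_\mu(w)$.

The function $h_n=1-(1-u_n)^{m_n}$ is a polynomial in $u_n$ without constant term, and the absolute values of its coefficients sum to less than $2^{m_n}$. By \eqref{small},
\[
\Big|\int_\HH e^{\ii\ip wx}h_n(x)\,\mu(\dd x)\Big|\le\frac{8\cdot2^{m_n}}{d_n}=\frac8n.
\]
For each fixed $x$ we have $\|\Pi_nx\|\le1$ for large $n$, and then $m_nu_n(x)\ge(2/\sqrt e)^{n^4}\to\infty$. Since $0\le1-h_n\le e^{-m_nu_n}$, it follows that $h_n\to1$ pointwise and boundedly. Dominated convergence yields $\phi_\mu(w)=0$.\qed

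\subsection{Proof of Corollary~\ref{cor:top}}\label{app:top}

By (F3), each of $S_+$, $S_-$ and $S_0$ is the support of a symmetric probability measure.

If $S_+$ and $S_-$ are dense in a vector space topology $\tau$, then so is $S_0$. Indeed, every nonempty $\tau$-open set contains a set $w+V$, where $V$ is a balanced $\tau$-neighbourhood of $0$. Choose $w_\pm\in S_\pm\cap(w+V)$. The segments from $w_+$ to $w$ and from $w$ to $w_-$ lie in $w+V$. By the intermediate value theorem, $q$ vanishes somewhere on them.

Proposition~\ref{prop:cone} now shows that no $\tau$ has the stated property. Next take $\tau$ to be the weak topology. The sets $S_\pm$ are weakly dense by Theorem~\ref{thm:main}(ii), hence so is $S_0$, and the converse of (ii) fails. Finally, $A$ is compact, so $q$ is continuous along weakly convergent sequences. Weak limits of sequences in $S_+$ therefore stay in $S_+\ne\HH$, and the converse of (i) fails.\qed

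\subsection{Proof of Proposition~\ref{prop:dcov}}\label{app:dcov}

By continuity, $\dcov_\nu(X,Y)=0$ means that $D=0$ on $S\times S$. By (F2) applied to $\HH^2$, independence means that $D=0$ on $\HH^2$.

Let $\nu$ be characteristic. We first show that a complex measure $\mu$ with $\mu(\HH)=0$ and $\phi_\mu=0$ on $S$ is zero. Since $\phi_{\bar\mu}(w)=\overline{\phi_\mu(-w)}$ and $S=-S$, the real and imaginary parts of $\mu$ have the same two properties. By the Jordan decomposition each is a multiple of a difference of two probability measures, so each is zero.

For fixed $w_2$, the function $D(\cdot,w_2)$ equals $\phi_\mu$ for the measure
\[
\mu(B)=\E\big[\mathbf 1_B(X)\big(e^{\ii\ip{w_2}Y}-\E\,e^{\ii\ip{w_2}Y}\big)\big],
\]
which has total mass zero. Hence $D=0$ on $S\times S$ implies $D=0$ on $\HH\times S$. The same argument in the second variable gives $D=0$ on $\HH^2$.

Conversely, suppose that $\PP\ne\QQ$ and $\phi_\PP=\phi_\QQ$ on $S$. If $(X,Y)$ has law $\frac12(\PP\otimes\PP+\QQ\otimes\QQ)$, then
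\[
D(w_1,w_2)=\tfrac14\,(\phi_\PP-\phi_\QQ)(w_1)\,(\phi_\PP-\phi_\QQ)(w_2).
\]
This vanishes on $S\times S$ but not on all of $\HH^2$, so $\nu$ does not detect dependence.\qed

\end{document}
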